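# Recognizing Matroidal Networks Is NEXP-Complete at Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is scalar-linearly solvable exactly when it is a matroidal network associated with a matroid representable over a finite field. For a fixed field, this can be tested by dynamic programming along a topological order of the nodes. The cost depends on the *width* of the order, the largest number of edges crossing one of its cuts. We ask whether small width still helps when the matroid is arbitrary. Throughout, each message has one source.

We show that there is a constant $\Phi_0$ for which it is NEXP-complete to decide whether a network of width at most $\Phi_0$ is matroidal. This holds even for networks that have a routing solution of dimension two. On the same networks, scalar-linear solvability over any fixed finite field can be decided in linear time.

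If the number of messages is also bounded, the problem lies in NP. We show that it is NP-complete for sufficiently large bounds, and that it is not fixed-parameter tractable in the two parameters together. The last statement needs no complexity assumption.

## 1 Introduction

In network coding, nodes may combine the packets they receive before passing them on [1]. Matroids describe the dependencies that a linear code creates. The search for a scalar-linear solution can therefore be viewed as two tasks: fitting a matroid to the network, and representing that matroid over a field. In this work, we study the first task on its own. It looks like a local problem, with one condition at each node, so one might expect it to be easy on long and thin networks. We show that it is as hard there as it is in general.

### 1.1 Network Coding Model

A *network* is a finite directed acyclic multigraph with edge set $\epsilon$, together with a message set $\mu$. Each message is generated by exactly one node and may be demanded by any number of nodes. For a node $v$, the set $\operatorname{In}(v)$ consists of its in-edges and the messages it generates, and $\operatorname{Out}(v)$ consists of its out-edges and the messages it demands. We refer to [14] for matroids, and write $r$ for rank and $\operatorname{cl}$ for closure. When we contract a set, we keep its elements as loops.

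**Definition 1 (Matroidal Network [4]).** A network is *matroidal* if there is a map $\phi$ from $\mu\cup\epsilon$ to the ground set of some matroid such that

1. $\phi$ is one-to-one on $\mu$ and $\phi(\mu)$ is independent, and
2. $\phi(\operatorname{Out}(v))\subseteq\operatorname{cl}(\phi(\operatorname{In}(v)))$ for every node $v$.

A *scalar-linear solution* over a field $F$ is such a map into a vector space over $F$. In a *$(2,2)$ routing solution*, each message has two symbols, each edge carries two symbols, and nodes only copy symbols.

**Definition 2 (Width).** Let $v_1,v_2,\ldots$ be a topological order of the nodes, and let $\epsilon_i$ be the set of edges from $\{v_1,\ldots,v_i\}$ to the other nodes. The *width* is $\Phi=\max_i|\epsilon_i|$.

Networks are given explicitly, together with the order, and $\ell$ denotes the input length.

For a set function $f$ and distinct $x,y\notin Z$, put
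$$\partial_{xy}f(Z)=f(Z+x+y)-f(Z+x)-f(Z+y)+f(Z).$$
The function is submodular if and only if all these numbers are nonpositive. A *polymatroid* is an integer-valued, nondecreasing, submodular function with $f(\emptyset)=0$. We use Helgason's theorem [8]: for every polymatroid $f$ on $E$, there is a matroid with nonempty subsets $\hat x$, $x\in E$, such that $r(\hat Z)=f(Z)$ for all $Z\subseteq E$. Here $\hat Z=\bigcup_{x\in Z}\hat x$.

### 1.2 Previous Works

Dougherty et al. [4] introduced matroidal networks and proved that scalar-linearly solvable networks are matroidal. They also showed that the M-network of [13] is solvable but not matroidal. Kim and Médard [9, 10] proved that a matroid representable over a finite field always yields a scalar-linear solution. Kim [9] further gave a dynamic program that finds a minimum cost scalar-linear solution over $F$, spending time $O(|F|^{2|\mu|\Phi}|\mu|\Phi^2)$ per node. Our question comes from putting these last two results together.

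Lehman and Lehman [11] showed that scalar-linear solvability is NP-hard, and Li [12] showed that solvability by arbitrary codes is undecidable. The related problem of extending a partial function to a real submodular function was studied by Seshadhri and Vondrák [15] and by Bhaskar and Kumar [2]. We know of no published work on recognizing matroidal networks of bounded width.

Our proofs use several earlier ideas. Spikes, which appear in Seymour's oracle lower bound [16], are matroids of small connectivity in which exponentially many transversals can be made dependent or independent. Our polymatroid is modelled on spikes and on the lift matroids of biased graphs [19]. Wrochna [18] used single-letter changes of words to prove PSPACE-hardness of reconfiguration at bounded bandwidth, and Feigenbaum et al. [7] described exponentially large instances by ordered branching programs. Testing a dependency by masking an extra message is an idea from [5, 6].

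### 1.3 Our Results

We prove the following.

1. Recognizing matroidal networks is NEXP-complete for networks of width at most a constant $\Phi_0$, even if they have a $(2,2)$ routing solution (Theorem 12).
2. With both $|\mu|$ and $\Phi$ bounded by a sufficiently large constant, the problem is NP-complete. No algorithm solves it in time $h(|\mu|,\Phi)\,\ell^{O(1)}$, for any function $h$ (Theorem 13 and Corollary 14).

For comparison, Section 2 removes $|\mu|$ from the exponent in the decision version of Kim's algorithm. Sections 3 and 4 develop the tools, and Sections 5 and 6 prove the two results. Our constants are very large, and we do not try to optimize them.

## 2 Algorithms

**Proposition 3.** *Recognizing matroidal networks is in NEXP. If $|\mu|$ is bounded, it is in NP.*

*Proof.* Given $\phi$, the function $X\mapsto r(\phi(X))$ defines a matroid on $\mu\cup\epsilon$ for which the identity map satisfies Definition 1. By acyclicity, $\mu$ is a base. We guess the list of bases, which has at most $\min(2^\ell,\ell^{|\mu|})$ members. The exchange axiom and Definition 1 can be checked in time polynomial in $\ell$ and the length of the list. ∎

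**Proposition 4.** *Scalar-linear solvability over a finite field $F$ can be decided in $|F|^{O(\Phi^2)}\ell$ steps of a random-access machine.*

*Proof.* Discard every demand made at the source of the message, and then every message that is not demanded. Reject if a message is demanded before its source. Let $\mu_i$ be the set of messages generated in $\{v_1,\ldots,v_i\}$ and demanded later. In a solution, $\mu_i$ is spanned by $\epsilon_i$ modulo the messages generated later. Hence we may reject unless $|\mu_i|\le\Phi$ for all $i$.

The *state* of a partial solution on $v_1,\ldots,v_i$ is the space of linear relations among the vectors of $\epsilon_i\cup\mu_i$. There are at most $|F|^{4\Phi^2}$ states. Node $v_{i+1}$ has at most $2\Phi^2$ coding coefficients, and the messages it generates are independent of all earlier vectors. So the old state and these coefficients determine both the new state and whether the demands of $v_{i+1}$ are met. We compute the reachable states in order. ∎

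## 3 Networks from Rank Specifications

In this section, we show that a network of bounded width can impose any chain of small rank conditions.

**Definition 5 (Specification).** A *specification* consists of

1. finite sets $E$ and $\mu$, and subsets $\mu(x)$, $x\in E$, with union $\mu$;
2. *windows* $W_1,\ldots,W_J\subseteq E$ with union $E$; and
3. *prescriptions* $(Z,c)$, where $Z$ is a subset of a window and $c$ is an integer with $0\le c\le|\mu(Z)|$.

Here $\mu(Z)=\bigcup_{x\in Z}\mu(x)$. The specification is *$K$-narrow* if $|W_i|,|\mu(W_i)|\le K$ for all $i$, and each of the sets $\{i:x\in W_i\}$ and $\{i:m\in\mu(W_i)\}$ is an interval.

A *realization* is a matroid in which $\mu$ is an independent set, together with nonempty sets $\hat x\subseteq\operatorname{cl}(\mu(x))$ such that $r(\hat Z)=c$ for every prescription $(Z,c)$.

**Lemma 6.** *A $K$-narrow specification can be converted, window by window, into a network that is matroidal if and only if a realization exists. The network has $|\mu|+1$ messages, $O_K(J)$ edges and width $O_K(1)$.*

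*Proof.* (Construction) The network has one *stage* for each window. A *signal* is an edge followed by a directed path of nodes of in-degree one, with one node in each stage of some interval. A node *reads* a signal if it has an in-edge from the node of this path in its own stage. A signal is *computed from* other signals if its first edge starts at a new node that reads them.

Each message has its own source and a signal running through the stages of its interval. We add a message $m_0$ whose signal runs through all stages. For each $x\in E$, we compute a set $Y_x$ of $K$ signals from $\mu(x)+m_0$, running through the interval of $x$. Put $Y_Z=\bigcup_{x\in Z}Y_x$. For each prescription $(Z,c)$, we add two gadgets in the stage of a window containing $Z$.

1. Compute $|\mu(Z)|-c$ signals from $\mu(Z)$. A receiver reads these, $Y_Z$ and $m_0$, and demands $\mu(Z)$.
2. Compute a set $X$ of $c$ signals from $\mu(Z)$. For each $y\in Y_Z$, a receiver reads $X$ and $y$, and demands $m_0$.

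Each stage has $O_K(1)$ edges, and every edge stays in its stage or enters the next one. Ordering the nodes stage by stage gives the bound on the width.

(Soundness) Suppose that the network is matroidal. Identify each signal with the image of its first edge, which spans everything read from it. Gadget 1 gives $r(Y_Z+m_0)\ge c+1$. In gadget 2 we have $m_0\notin\operatorname{cl}(X)$, so the exchange property gives $y\in\operatorname{cl}(X+m_0)$. Thus $r(Y_Z+m_0)\le c+1$. Contracting $m_0$ and setting $\hat x=Y_x$ gives a realization.

(Completeness) Given a realization, add $m_0$ as a coloop. For each $x$, list $K$ elements of $\hat x$ that span it, with repetitions allowed. For each listed element $e$, add an element $e'$ freely to the flat $\operatorname{cl}(\{e,m_0\})$ [14, Section 7.2]. Then $e\in\operatorname{cl}(\{e',m_0\})$ and $m_0\in\operatorname{cl}(\{e,e'\})$. Map $Y_x$ to these elements $e'$. In gadget 1, use messages that extend a base of $\hat Z$ to a base of $\operatorname{cl}(\mu(Z))$. In gadget 2, use a base of $\hat Z$. All demands are met. ∎

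**Lemma 7.** *If the bound on the number of messages is dropped, the network in Lemma 6 can be chosen to have a $(2,2)$ routing solution.*

*Proof.* The M-network has a source $s_1$ generating $a,a'$, a source $s_2$ generating $b,b'$, and edges $s_1v_1$, $s_1v_2$, $s_2v_2$, $s_2v_3$. For each pair in $\{a,a'\}\times\{b,b'\}$, a receiver with in-edges from $v_1,v_2,v_3$ demands that pair. It has a $(2,2)$ routing solution: first symbols travel through $v_1$ and $v_3$, and second symbols through $v_2$.

We recall why it is not matroidal. The four source edges must span all four messages, so none of them is a loop. Some receiver demands two messages that are not parallel to $s_1v_1$ and $s_2v_3$, respectively. Its three in-edges then span all four messages, which is impossible.

For each demand of a message $m$ at a receiver $v$ in Lemma 6, add a new M-network and a *bottleneck* edge in the same stage. The start node of the bottleneck reads $m$ and has an in-edge from $s_1$. Its end node has out-edges to $v$ and to the receiver of $(a',b')$. Sending $m$ through the bottleneck gives a routing solution of the whole network.

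If the old network is matroidal, so is the new one. Add the new messages as coloops, and send $a$ to $v_1$, $b$ to $v_3$, $a'$ and $b'$ to $v_2$, and $a'$ through the bottleneck.

Conversely, suppose that the new network is matroidal. After the old messages are contracted, each bottleneck is spanned by its own $a,a'$. It is not a loop, because the M-network is not matroidal. Hence the bottlenecks and the old messages together form an independent set. Now contract the bottlenecks instead. The old messages remain independent, and all new edges entering old nodes become loops. So the old network is matroidal. ∎

## 4 Word Systems

In this section, we define the problem from which we reduce, and we turn its solutions into set functions.

### 4.1 Definitions

**Definition 8 (Word System).** A *word system* consists of

1. disjoint finite sets of *letters* $L_1,\ldots,L_n$, where $n\ge5$;
2. a set of *compatible* pairs in each $L_i\times L_{i+1}$;
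3. functions $\pi_1,\ldots,\pi_k$ defined on the letters; and
4. for each $a\in L_n$, a *relation* $\Omega(a)$, which is a nonempty finite set of $k$-tuples.

A *word* is a sequence $u\in L_1\times\cdots\times L_n$ in which consecutive letters are compatible. A *solution* assigns a tuple $\gamma(u)\in\Omega(u_n)$ to each word $u$, subject to one rule: if $u$ and $u'$ differ only in position $i$ and $\pi_j(u_i)=\pi_j(u_i')$, then $\gamma_j(u)=\gamma_j(u')$.

We use the tableau from the proof of the Cook–Levin theorem [17, Theorem 7.37]. Suppose that every branch of a nondeterministic one-tape machine halts within $\tau-4$ steps, and let halting configurations repeat. There are a finite alphabet $\Gamma$ and a nonempty set of *legal* $2\times3$ blocks, both depending only on the machine, with the following property. The machine accepts if and only if some $\tau\times\tau$ array over $\Gamma$ has the initial configuration as its first row and contains only legal blocks. Blocks containing the rejecting state are illegal. The first row has boundary symbols in columns $0$ and $\tau-1$, the start state in column $1$, and the tape in the other columns.

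Equivalently, the machine accepts if and only if there are six arrays $\chi_1,\ldots,\chi_6$ such that, for all cells $\kappa_1,\ldots,\kappa_6$, the symbols $\chi_j(\kappa_j)$ obey two rules.

* **(T1)** If the cells coincide, the symbols are equal. If the common cell is in the first row, they equal the symbol required there.
* **(T2)** If the cells form a $2\times3$ block in reading order, the symbols form a legal block.

**Lemma 9.** *It is NEXP-hard to decide whether a word system has a solution, even if $k=6$, the sets $L_i$ have at most a fixed size, and all relations are subsets of $\Gamma^6$ for a fixed $\Gamma$.*

*Proof.* Fix an NEXP-complete language. Given an input $\xi$ of length $N$, put $\xi_i$ in column $2^i$, an end mark in column $2^{N+1}$, and blanks elsewhere on the tape. A fixed machine collects the input and then decides membership nondeterministically. We can take $\tau=2^n$, where $n\ge N+5$ is polynomial in $N$.

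Consider a deterministic automaton that reads six cells in $n$ steps. In step $i$ it reads $\beta\in(\{0,1\}^2)^6$, the $i$-th least significant bits of their row and column numbers. Its transitions may depend on $i$ and $\xi$. A fixed number of states suffices to determine the nonempty set of tuples allowed by (T1) and (T2). Indeed, equality and adjacency are checked with carries. The symbol required in the first row depends only on whether the column number is $0$, is $2^n-1$, or has a single nonzero bit. In the last case, the symbol can be stored when that bit is read.

The letters of $L_i$ are the pairs $(q,\beta)$, where $q$ is a state or a new symbol $*$. In $L_1$, the only state allowed is the initial one. The letter $(q,\beta)\in L_i$ is compatible with $(q',\beta')\in L_{i+1}$ if $q'=*$, or if step $i$ leads from the state $q$ to the state $q'$ on $\beta$. Put $\pi_j(q,\beta)=\beta_j$. The relation of $(q,\beta)\in L_n$ is $\Gamma^6$ if $q=*$, and otherwise it is the set determined by the final state.

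Every word spells six cells, and a word whose last letter has no $*$ is the run of the automaton on those cells. So arrays obeying (T1) and (T2) give a solution.

Conversely, take a solution. In any word, we can replace the states by $*$ from right to left, and then change the letters freely one at a time. Hence $\gamma_j(u)$ depends only on the $j$-th cell of $u$. This defines arrays $\chi_j$, and the runs of the automaton enforce (T1) and (T2). ∎

### 4.2 The Register

Fix a word system. An *outcome* is a tuple $\theta=(\theta_0,\ldots,\theta_k)$ in which $\theta_0$ is one of the relations and $(\theta_1,\ldots,\theta_k)\in\theta_0$. Let $\Theta$ be the set of outcomes, and put
$$t=|\Theta|,\qquad R=5t+1,\qquad \Delta=6t+3.$$
We store an outcome as a polymatroid on a set $T=T_0\cup H$, the *register*. Here $T_0=\{o\}\cup\{e_\eta,p_\eta:\eta\in\Theta\}$, and $H$ is a disjoint set of size $R$.

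Let $h_\theta$ be the rank function of the following matroid on $T_0$. The elements $p_\eta$ form a base, $e_\theta$ and $o$ are parallel to $p_\theta$, and all other $e_\eta$ are loops. Give $o$ weight 1 and the other elements of $T_0$ weight 2, and let $w(S)$ be the total weight of $S$. For $S\subseteq T_0$ and $Y\subseteq H$, define
$$g_\theta(S\cup Y)=\min\{R,\ h_\theta(S)+w(S)+|Y|\},\qquad \omega(S\cup Y)=3|S|+|Y|.$$
Each $g_\theta$ is a polymatroid with $g_\theta(T)=R$. Also $\omega(T)=R+\Delta\le2\Delta$, and
$$g_\theta(U')-g_\theta(U)\le\omega(U'\setminus U)\qquad\text{for }U\subseteq U'\subseteq T.\tag{4.1}$$

Call $U\subseteq T$ *$j$-readable* if, for every $U'\supseteq U$, the value $g_\theta(U')$ depends only on $\theta_j$. For $\Lambda\subseteq\Theta$, put $e(\Lambda)=\{e_\eta:\eta\in\Lambda\}$. Fix $Y_\Lambda\subseteq H$ of size $R-2|\Lambda|-2$, and let $U_\Lambda=e(\Lambda)\cup Y_\Lambda$. Square brackets denote truth values.

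**Lemma 10.**

1. *We have $g_\theta(U_\Lambda)=R-2+[\theta\in\Lambda]$. If membership in $\Lambda$ depends only on $\theta_j$, then $U_\Lambda$ is $j$-readable.*
2. *Let $g$ be an integer-valued submodular function on $2^T$ with $g(U+z)\le g(U)+1$ for all $U\subseteq T$ and $z\in H$. Suppose that $g$ agrees with some $g_\zeta$ on all $0$-readable sets. Then there is an outcome $\theta$ with $\theta_0=\zeta_0$ such that $g(U_\Lambda)=R-2+[\theta\in\Lambda]$ for all $\Lambda$.*

*Proof.* The formula in part 1 is immediate. Adding any further element of $T_0$ to $U_\Lambda$ raises $g_\theta$ to $R$. Adding only elements of $H$ gives a value determined by $g_\theta(U_\Lambda)$. This proves part 1.

For part 2, call $S\subseteq T_0$ *constant* if $h_\theta(S)$ does not depend on $\theta$. For such a set, take any $Y\subseteq H$ of size $R-h_\theta(S)-w(S)$. Every $g_\theta$ has value $R$ on $S\cup Y$. For $z\in Y$, it has value $R-1$ on $(S\cup Y)-z$, and value $R$ on each proper superset of that set. These sets are therefore $0$-readable, and $g$ has the same values on them.

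By submodularity and the hypothesis on $H$, adding $z$ to any subset of $(S\cup Y)-z$ raises $g$ by exactly 1. Thus
$$g(S'\cup Y)=g(S')+|Y|\qquad\text{for all }S'\subseteq S.\tag{4.2}$$
In particular, the submodular function $h=g-w$ on $2^{T_0}$ agrees with the functions $h_\theta$ on constant sets. This gives
$$h(\emptyset)=0,\qquad h(\{p_\eta\})=h(\{e_\eta,p_\eta\})=h(e(\Theta))=1,\qquad h(T_0-o)=t.$$

Write $B_\eta=\{e_\eta,p_\eta\}$. For $S\subseteq T_0-o$, submodularity gives
$$h(S)\le\sum_\eta h(S\cap B_\eta),\qquad t-h(S)\le\sum_\eta\bigl(1-h(S\cap B_\eta)\bigr).$$
Both must be equalities, so $h(e(\Lambda))=\sum_{\eta\in\Lambda}h(\{e_\eta\})$. Each term is an integer and is at least $h(B_\eta)-h(\{p_\eta\})=0$. The sum over all of $\Theta$ is 1. Hence there is a single $\theta$ with $h(e(\Lambda))=[\theta\in\Lambda]$ for all $\Lambda$.

Applying (4.2) to the constant set $e(\Lambda)+o$, with $Y=Y_\Lambda$ and $S'=e(\Lambda)$, gives the formula for $g(U_\Lambda)$. Finally, $U_\Lambda$ is $0$-readable for $\Lambda=\{\eta:\eta_0=\zeta_0\}$, so $\theta_0=\zeta_0$. ∎

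### 4.3 Routes

We now store all outcomes of a solution in one set function. Words will be paths in a graph, and contracting a path will leave its outcome in the register.

A *test* is a pair $(j,U)$ with $0\le j\le k$ and $U$ a $j$-readable set. *Layer $i$* is a set $A_i$ with two kinds of elements:

* a *letter element* $(a,s)$ for each $a\in L_i$ and each test $s$;
* a *marker* $\#_i^\Omega$ for each relation $\Omega$.

Regard $A=\bigcup_iA_i$ as the edge set of a graph $G$ on the vertices $0,\ldots,n$. The letter elements of $A_i$ join $i-1$ to $i$, and the markers of $A_i$ join $i-1$ to $n$. Let $\rho(Z)$ be the rank of $Z\cap A$ in the graphic matroid obtained after identifying the vertices $0$ and $n$.

A *route* is the edge set of a path from $0$ to $n$ in $G$. A *full* route has one letter element in every layer. A *short* route has one letter element in each of the layers $1,\ldots,i-1$ and a marker in layer $i$. A set is *open* if it contains no route.

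Two distinct elements in the same layer or in consecutive layers form a *near pair*. Each near pair has a *label*, which is a subset of $T$. The label is $T$ except in the following cases.

| Near pair | Label |
|---|---|
| Letter elements in consecutive layers, with compatible letters | $\emptyset$ |
| A letter element in layer $i$ and a marker in layer $i+1$ | $\emptyset$ |
| $\#_i^\Omega$ and $\#_{i+1}^\Omega$ | $\emptyset$ |
| A letter element and a marker in the same layer $i<n$ | $\emptyset$ |
| $(a,s)$ and $(a,s')$ | $\emptyset$ |
| $(a,s)$ and $(b,s)$ in one layer, where $s=(j,U)$, $j\ge1$ and $\pi_j(a)=\pi_j(b)$ | $U$ |
| $(a,(0,U))$ and $\#_n^{\Omega(a)}$, where $a\in L_n$ | $U$ |

For $Z\subseteq T\cup A$, let $\Sigma(Z)$ be the union of $Z\cap T$ and the labels of all near pairs in $Z$. Call $Z$ *saturated* if $\Sigma(Z)=T$.

Next we give each route $P$ an outcome $\theta(P)$. For every relation $\Omega$, fix an outcome $\zeta^\Omega$ with $\zeta^\Omega_0=\Omega$. Short routes with a marker $\#_i^\Omega$ get the outcome $\zeta^\Omega$. Given a solution $\gamma$, a full route that spells a word $u$ gets $(\Omega(u_n),\gamma(u))$, and the other full routes get arbitrary outcomes. Define
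$$\Psi(Z)=\begin{cases}\omega(\Sigma(Z))&\text{if $Z$ is open},\\ \Delta+g_{\theta(P)}(\Sigma(Z))&\text{if $Z$ contains a route $P$}.\end{cases}$$
On saturated sets, and on sets containing no full route, neither this definition nor the proof that it is well defined needs a solution.

**Lemma 11.** *The function $\Psi$ is well defined and nondecreasing, and $\omega(\Sigma(Z))\le\Psi(Z)\le\omega(T)$. For distinct $x,y\notin Z$, the number $\partial_{xy}(\Psi+\Delta\rho)(Z)$ is at most $2\Delta$. It is at most $0$ if*
$$\Sigma(Z+x+y)=\Sigma(Z+x)\cup\Sigma(Z+y).\tag{4.3}$$

*Proof.* (Well defined) If $Z$ is saturated, every route gives the value $\Delta+R$. Otherwise no near pair in $Z$ has label $T$, and we compare two routes in $Z$.

* Suppose that both are short. A marker cannot occur in $Z$ together with a letter element of the next layer. So the two markers are equal or near, and they have the same relation.
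* Suppose that both are full. Change one into the other a layer at a time. Every intermediate route spells a word. A step that changes a letter uses a test $(j,U)$ with $U\subseteq\Sigma(Z)$, and it preserves $\theta_j$. Since $U$ is $j$-readable, the value is unchanged.
* Suppose that one is short and one is full. The marker must lie in layer $n$. By the last row of the table, the two outcomes have the same relation and $\Sigma(Z)$ contains a $0$-readable set.

(Bounds) By (4.1),
$$\omega(U)\le\Delta+g_\theta(U)\le\min\{\omega(U)+\Delta,\ \omega(T)\}.$$
This gives the bounds on $\Psi$ and its monotonicity. Hence $\partial_{xy}\Psi\le\omega(T)\le2\Delta$. Since $\rho$ is submodular, the first bound on $\partial_{xy}(\Psi+\Delta\rho)$ follows.

(Submodularity) Assume (4.3). If $Z$ contains a route, use it for all four sets. Then $\partial_{xy}\Psi(Z)\le0$, because $g_\theta$ is a polymatroid.

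If $Z$ is open and $Z+x$ is not, then (4.1) and (4.3) give
$$\Psi(Z+x+y)-\Psi(Z+x)\le\omega(\Sigma(Z+y))-\omega(\Sigma(Z))\le\Psi(Z+y)-\Psi(Z).$$
The case in which $Z+y$ is not open is symmetric.

Now let $Z+x$ and $Z+y$ both be open. If $Z+x+y$ is open, then $\partial_{xy}\Psi(Z)\le0$. Otherwise $\partial_{xy}\Psi(Z)\le\Delta$. In that case, consider the components of the spanning subgraph of $G$ with edge set $Z\cap A$. The edges $x$ and $y$ join the components of $0$ and $n$ to a common third component. Therefore $\partial_{xy}\rho(Z)=-1$. ∎

## 5 Networks of Bounded Width

**Theorem 12.** *There is a constant $\Phi_0$ such that recognizing matroidal networks of width at most $\Phi_0$ is NEXP-complete under polynomial-time many-one reductions. Hardness holds even for networks that have a $(2,2)$ routing solution.*

*Proof.* Membership is Proposition 3. For hardness, take a word system from Lemma 9. Its register and layers have bounded size. By Lemmas 6 and 7, it suffices to construct an $O(1)$-narrow specification that has a realization exactly when the system has a solution.

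(Construction) Take a vector space over $\mathbb F_2$ with a basis $B$ consisting of vectors $b_1,\ldots,b_{n-1}$ and two further vectors, called *pads*, for each near pair. Put $b_0=b_n=0$ and $E=T\cup A\cup B$. We attach a subspace $V(x)$ to each $x\in E$.

* If $x\in T$, then $V(x)=0$.
* If $x\in B$, then $V(x)$ is spanned by $x$.
* If $x\in A$ joins $i$ to $i'$, then $V(x)$ is spanned by $b_i+b_{i'}$ and the pads of all near pairs containing $x$.

Let $V(Z)=\sum_{x\in Z}V(x)$. Let $\operatorname{supp}Z$ be the smallest subset of $B$ whose span contains $V(Z)$, and put $d(Z)=|\operatorname{supp}Z|$. Extend $\Psi$ by the value $\omega(T)$ on sets that meet $B$, and define
$$f(Z)=\Psi(Z)+\Delta\dim V(Z).$$

Let $E_i$ consist of $A_i$, the vector $b_i$ if $i<n$, and the pads of the near pairs whose lowest layer is $i$. The windows are $T\cup E_i\cup\cdots\cup E_{i+3}$ for $1\le i\le n-3$. We prescribe the value $f(Z)$ for every subset $Z$ of a window. No window contains a full route, so these values can be computed without a solution.

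The messages consist of a set $\mu_T$ of size $\omega(T)$ and a set $\mu_b$ of size $\Delta$ for each $b\in B$. Put
$$\mu(x)=\mu_T\cup\bigcup_{b\in\operatorname{supp}\{x\}}\mu_b.$$
An element of $E_i$ has its support in $E_{i-1}\cup E_i$, so the specification is $O(1)$-narrow.

(Completeness) Given a solution, we check that $f$ is a polymatroid. Only submodularity needs an argument. If $Z+x$ or $Z+y$ meets $B$, then $\Psi$ takes its maximum there, so $\partial_{xy}\Psi(Z)\le0$ by monotonicity. Since $\dim V$ is submodular, this case is settled.

On sets that avoid $B$,
$$\dim V(Z)=\rho(Z)+2\,|\{\text{near pairs that meet }Z\}|.$$
If $\{x,y\}$ is a near pair, its pads contribute $-2\Delta$ to $\partial_{xy}f(Z)$. If it is not, then (4.3) holds. In both cases Lemma 11 gives $\partial_{xy}f(Z)\le0$.

Apply Helgason's theorem to $f$. Let $\mu_T$ be a base of $\hat T$, and let $\mu_b$ extend it to a base of $\hat T\cup\hat b$. Together these elements span a set of rank $f(T\cup B)=\omega(T)+\Delta|B|$, so they are distinct and independent. Adding $x$ to $T\cup\operatorname{supp}\{x\}$ does not change $f$, so $\hat x\subseteq\operatorname{cl}(\mu(x))$. We have a realization.

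(Soundness) Given any realization, let $\tilde f(Z)=r(\hat Z)$. This polymatroid has the prescribed values inside windows. We recover a solution in three steps.

*Step 1. If $Q$ is a union of routes, then*
$$\tilde f(Q\cup T)=\omega(T)+\Delta d(Q).\tag{5.1}$$

The prescribed ranks show that $\hat T$ spans $\mu_T$ and that $\hat b$ spans $\mu_T\cup\mu_b$. They also show that an element of $A$, together with $T$, spans its pads. For $i<n$, a letter element of $A_i$, together with $T$ and $b_{i-1}$, spans $b_i$; here $b_0$ is omitted. By induction along each route, $Q\cup T$ spans $\operatorname{supp}Q$. Thus $\hat Q\cup\hat T$ has the same closure as the independent set $\mu(Q)$, which gives (5.1).

*Step 2. Values are preserved along moves.* For a route $P$ and $U\subseteq T$, put
$$\tilde g_P(U)=\tilde f(P\cup U)-\Delta(d(P)+1).$$
A *move* is an unordered pair of routes $P,P'$ of one of the following kinds:

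* (a) two full routes that differ in one layer;
* (b) a full route, and the short route obtained by replacing its last element with a marker of layer $n$;
* (c) a short route ending in $\#_i^\Omega$ with $i<n$, and the route obtained by replacing this marker with a letter element of $A_i$ and $\#_{i+1}^\Omega$.

Let $Q=P\cup P'$. We claim that
$$\tilde g_P(U)=\tilde g_{P'}(U)\qquad\text{whenever }\Sigma(Q)\subseteq U.\tag{5.2}$$
It suffices to prove the following equality, where $P$ is either route of the move:
$$\tilde f(Q\cup U)-\tilde f(P\cup U)=\Delta\bigl(d(Q)-d(P)\bigr).\tag{5.3}$$
Replacing $U$ by $T$ cannot increase the left side, so (5.1) gives the inequality $\ge$.

For the other inequality, let $i$ be the first layer in which the routes differ. Let $P_0$ and $Q_0$ be the parts of $P$ and $Q$ in the layers $i-1,\ldots,i+2$. Since $Q\setminus P=Q_0\setminus P_0$, submodularity bounds the left side of (5.3) by the prescribed difference $f(Q_0\cup U)-f(P_0\cup U)$.

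Both of these sets have $\Sigma=U$. In cases (a) and (b), both are open. In case (c), either both are open, or both contain a short route with relation $\Omega$. So their values of $\Psi$ are equal.

It remains to see that $\dim V(Q_0)-\dim V(P_0)=d(Q)-d(P)$. Every near pair that meets $Q\setminus P$ lies in the chosen layers, so the two sides count the same new pads. If $P$ is the shorter route in (c), both sides also gain 1 from $b_i$. In all other cases, the vectors $b_1,\ldots,b_{n-1}$ contribute nothing to either side. This proves (5.3), and hence (5.2).

*Step 3. Decoding.* A move of kind (a) that only changes a test has $\Sigma(Q)=\emptyset$. So all full routes that spell a word $u$ give the same function, which we call $\tilde g_u$. It is integer-valued and submodular. Adding $z\in H$ raises it by at most $\tilde f(\{z\})=1$.

Let $\Omega=\Omega(u_n)$. For the route $P=\{\#_1^\Omega\}$, the prescriptions give $\tilde g_P=g_{\zeta^\Omega}$. Moves of kind (c) with $\Sigma(Q)=\emptyset$ carry this equality to a short route that spells $u_1\cdots u_{n-1}$ and ends in $\#_n^\Omega$. For any $0$-readable $U$, a move of kind (b) to the letter element $(u_n,(0,U))$ now gives $\tilde g_u(U)=g_{\zeta^\Omega}(U)$. By Lemma 10, there is an outcome $\theta(u)$ with relation $\Omega(u_n)$ such that
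$$\tilde g_u(U_\Lambda)=R-2+[\theta(u)\in\Lambda]\qquad\text{for all }\Lambda.$$

Suppose that the words $u,u'$ differ only in position $i$, with $\pi_j(u_i)=\pi_j(u'_i)$. Put $\Lambda=\{\eta:\eta_j=\theta_j(u)\}$, so that $s=(j,U_\Lambda)$ is a test. The move from $(u_i,s)$ to $(u'_i,s)$ gives $\tilde g_u(U_\Lambda)=\tilde g_{u'}(U_\Lambda)$. Hence $\theta_j(u')=\theta_j(u)$, and $\gamma(u)=(\theta_1(u),\ldots,\theta_k(u))$ is a solution. ∎

## 6 Networks of Bounded Width with Few Messages

The networks of Theorem 12 use many layers of bounded size. In this section, we use a bounded number of large layers, which keeps the number of messages bounded.

**Theorem 13.** *For every language in NP, there are a constant $K$ and a quadratic-time reduction from the language to the recognition of matroidal networks with $|\mu|\le K$ and $\Phi\le K$.*

*Proof.* (Word system) For an input $\xi$, put $N=|\xi|+2$. Use the ordinary tableau, with the input in columns $2,\ldots,N-1$ and side $\tau=N^D$ for a constant $D\ge2$. In base $N$, six cells are described by a word $u\in\{0,\ldots,N-1\}^n$, where $n=12D$. The following statements about digits are called *atoms*:
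$$u_i=u_{i'},\quad u_i+1=u_{i'},\quad u_i=0,\quad u_i\ne0,\quad u_i=N-1,\quad u_i\ne N-1,$$
and, for each symbol of $\Gamma$, the statement that the first row has this symbol in column $u_i$.

Rules (T1) and (T2) form a fixed list of implications. Each conclusion concerns the six symbols, and each premise is a monotone Boolean function of the atoms that does not depend on $\xi$. For example, one number follows another if some digit increases by one, the lower digits change from $N-1$ to $0$, and the higher digits agree.

Form a word system whose letters are the digits, with all pairs compatible and a single relation. A tuple of the relation consists of six symbols and a truth value for each atom, such that all the implications hold. Each component $j$ has a set $I_j$ of positions, namely the digits of its cell or of its atom. Let $\pi_j$ be the identity on $L_i$ for $i\in I_j$, and constant on the other $L_i$.

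In a solution, component $j$ depends only on the digits in $I_j$. By monotonicity of the premises, $\xi$ is accepted if and only if some solution marks every true atom as true. The register and the set of tests do not depend on $\xi$.

(Construction) Let $E$ consist of $T$ and the letter elements. Put $\lambda(0)=0$, $\lambda(1)=2$ and $\lambda(a)=3$ for $a\ge2$, and define
$$f(Z)=\Psi(Z)+\Delta\rho(Z)+2\Delta\sum_{i=1}^n\lambda(|Z\cap A_i|).$$
There are $f(E)=\omega(T)+\Delta(7n-1)$ messages, and $\mu(x)=\mu$ for every $x$. For $0\le a\le N-2$, window $a$ consists of $T$ and all elements whose digit is $0$, $a$ or $a+1$. For subsets of windows, we prescribe

1. the value $f(Z)$, if $Z$ is open or saturated;
2. the value $5\Delta n+g_\theta(U)$ on $P\cup U$, if $P$ is a route and $U$ is $0$-readable;
3. the value $5\Delta n+R-1$ on $P\cup U_\Lambda$, if the word of the route $P$ satisfies an atom and $\Lambda$ is the set of outcomes that mark this atom true.

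The value in item 2 does not depend on $\theta$, because there is only one relation. The specification is $O(1)$-narrow and has $N-1$ windows. The network of Lemma 6 can therefore be written in quadratic time.

(Completeness) Take a solution that marks all true atoms true. Then $f$ has the prescribed values. By Helgason's theorem, with $\mu$ a base, it suffices to show that $f$ is submodular. Since $\lambda$ is concave, Lemma 11 settles every case in which (4.3) holds. So let $x,y\in A_i$.

If $|Z\cap A_i|\le1$, the last term of $f$ contributes $-2\Delta$ to $\partial_{xy}f(Z)$, which suffices. Otherwise we show that (4.3) holds. We may assume that neither $Z+x$ nor $Z+y$ is saturated. Choose two elements of $Z\cap A_i$. If they have the same letter, then $x$ and $y$ have that letter too, and $\{x,y\}$ has empty label. If they have different letters, then all four elements have the same test $(j,U)$ and the same value of $\pi_j$. The label of $\{x,y\}$ is then $U\subseteq\Sigma(Z)$.

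(Soundness) Let $\tilde f$ come from a realization, and put $\tilde g_P(U)=\tilde f(P\cup U)-5\Delta n$. Suppose that distinct $x,x'\in A_i$ lie in a common window and that their label is contained in $U$. Let $C$ consist of $T$ and all elements outside $A_i$ with digit $0$. There are at least two tests, so by item 1 the set $C$ spans every element outside $A_i$.

Also by item 1, adding $x'$ to $U+x$ raises $\tilde f$ by $2\Delta$, and so does adding it to $C+x$. By submodularity, the same holds for $P\cup U$, for every route $P$ containing $x$. Exchanging the roles of $x$ and $x'$ gives
$$\tilde g_P(U)=\tilde g_{P-x+x'}(U).$$

Hence $\tilde g_P$ depends only on the word $u$ of $P$, and we write $\tilde g_u$. Moreover, if $U$ is $j$-readable with $j\ge1$, we may set any digit outside $I_j$ to $0$ without changing $\tilde g_u(U)$. Here a $0$-readable set is $j$-readable for every $j$, so for such a set we may set all digits to $0$ and apply item 2.

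Lemma 10 now gives an outcome $\theta(u)$ for every word. Using the sets $U_\Lambda$ as in Theorem 12, we see that $\theta_j(u)$ depends only on the digits in $I_j$. Finally, if $u$ satisfies an atom, setting all other digits to $0$ gives a word whose routes lie in a window. By item 3, the atom is marked true there, and therefore also at $u$. So $\xi$ is accepted. ∎

**Corollary 14.** *Recognizing matroidal networks with $|\mu|,\Phi\le K$ is NP-complete for all sufficiently large $K$. For every $c\ge1$, there is a $K$ for which no Turing machine, deterministic or not, solves this problem in time $O(\ell^c)$. In particular, no algorithm runs in time $h(|\mu|,\Phi)\,\ell^{O(1)}$.*

*Proof.* The first statement follows from Proposition 3 and Theorem 13. By the nondeterministic time hierarchy theorem [3], some language in NP is not in $\mathrm{NTIME}(N^{2c})$. Take the constant $K$ that Theorem 13 gives for this language. ∎

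## 7 Discussion and Conclusion

We showed that bounding the width does not reduce the complexity of recognizing matroidal networks. Since $\mathrm{NP}\ne\mathrm{NEXP}$, the property has no polynomial-size certificates checkable in polynomial time, even at width $\Phi_0$. For matroids representable over a fixed field, a matrix is such a certificate.

The proofs show where representability matters. Over a fixed field, one space of linear relations contains everything that one side of a cut needs to know about the other. In a general matroid, the rank of a route can depend on its two halves jointly, in an almost arbitrary way, even though the cut between them has bounded rank. Local prescriptions can still compare these ranks, and thereby check a computation of exponential length.

Three problems remain open: find the smallest width at which recognition is NEXP-complete; find the smallest bounds on $|\mu|$ and $\Phi$ at which it is NP-complete; and determine the complexity at bounded width when the matroid must be representable over some finite field that is not fixed in advance.
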